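# How Many Estimates to Report? Robustness Tables when Combining Experimental with Observational Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Readers disagree about how biased observational evidence may be. Epanomeritakis and Viviano (2025) evaluate experimental designs when the researcher reports either one linear estimate or all of the evidence. We study the case in between: the researcher reports $m$ linear statistics, and each reader forms a posterior from them. With $2k-1$ estimates, regret is at most $\mathcal R_1^{1/k}\mathcal R_\infty^{1-1/k}$, where $\mathcal R_1$ and $\mathcal R_\infty$ are the regrets at the two extremes. The exponent is sharp, even with $2k$ statistics. When the bias set is an ellipsoid, a robustness table of $m$ minimax estimates can match any report of length $m$, arbitrarily closely and for all readers at once. This fails for boxes. Over a known range of bias bounds, the worst-case loss from a short report is of order $m^{-2}$ for boxes, of order $m^{-3}$ for boxes with independent direct estimates, and exponentially small for ellipsoids. No bound depends on the number of moments or parameters.

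## 1 Introduction

Studies that combine an experiment with external evidence rarely report a single estimate, and they rarely report every moment with its covariance matrix. Most report a table with a few columns, some relying heavily on the external evidence and others discounting it. Readers then weigh the columns according to their own skepticism.

Epanomeritakis and Viviano (2025), henceforth EV, analyze the two extremes. They compare a design with an oracle that knows a bound $B$ on the observational bias. If the researcher commits to one linear estimator, proportional regret is the larger of a variance regret and a bias regret. If the researcher passes all of the evidence to a Bayesian audience, regret is a distance between two Pareto frontiers. The first number can be arbitrarily larger than the second. This raises the question of how many numbers the audience needs, and which ones.

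Our main contribution is to answer this question, with bounds that do not depend on the size of the model. As an example, take a program with observational estimates in fifty districts and experiments in twenty. Each value of $B$ calls for its own twenty shrinkage weights. Suppose readers' values of $B$ lie in a known tenfold range. We show that four estimates bring every reader within 5% of the worst-case risk available from the full data. Four also suffice with five thousand districts and arbitrary correlations.

Section 3 places no restriction on $B$ and gives a sharp interpolation between EV's two regrets. Three estimates always achieve their geometric mean, whereas two can be essentially no better than one.

Section 4 asks what to report. A *robustness table* lists the minimax linear estimates for several values of $B$. For ellipsoidal bias sets, no other kind of linear report does better, and a table is optimal if its regret has $m+1$ equal peaks. This extends EV's rule of equalizing two regrets. For boxes, on the other hand, two well-chosen statistics can beat every table of a given length.

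Section 5 restricts $B$ to a known range and finds the worst-case cost of brevity in three classes of models. All lower bounds hold against every linear report and every way of updating on it.

**Related literature.** Reporting to readers with different priors goes back to Hildreth (1963); see Andrews, Gentzkow and Shapiro (2020) and Andrews and Shapiro (2021). The path of minimax linear estimators is studied by Donoho (1994) and Armstrong and Kolesár (2021). Armstrong, Kline and Sun (2024) and Vilfort (2026) choose a single headline number, and Prallon (2026) assesses a given set of robustness checks. We are not aware of earlier results on the best report of a given length for an audience that disagrees about $B$.

Two other literatures supply tools. The first approximates Pareto sets and regularization paths on geometric grids (Papadimitriou and Yannakakis, 2000; Mairal and Yu, 2012; Giesen et al., 2012). The $m^{-2}$ upper rate is familiar there, as are lower bounds for selecting one stored solution. Our readers may combine arbitrary statistics, so we need lower bounds on the dimension of a subspace.

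The second is rational approximation and model reduction. Exponential convergence of snapshot spaces for quadratic problems is known (Maday, Patera and Turinici, 2002; Danczul and Schöberl, 2019). The upper bound in Theorem 3 is a form of the interpolation estimate of Beckermann, Bisch and Luce (2021, Theorem 2.1 and (2.7)). We add that it is the exact worst case even when the report is arbitrary and tailored to the model. That step and Theorem 2 use the classical alternation argument (see Braess, 1986).

## 2 Setup

### 2.1 Evidence and audience

We use EV's Gaussian model. The target is $\omega^\top\theta$, with $\omega\neq0$.

**Assumption 1 (Evidence).** Each design in a menu $\mathcal D$ produces a vector of observational and experimental estimates
$$S\sim\mathcal N\left(\Lambda\theta+\begin{pmatrix}b\\0\end{pmatrix},\ \Sigma\right).$$
The matrices $\Lambda$ and $\Sigma$ are known and depend on the design, $\Lambda$ has full column rank, and $\Sigma\succ0$. The experimental block may be empty.

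The shape of the bias is a compact convex set $\mathcal C\ni0$. Let $\mathcal A=\{a:\Lambda^\top a=\omega\}$, and let $a_o$ be the observational block of $a$. The variance, sensitivity and worst-case risk of $a^\top S$ are
$$\alpha(a)=a^\top\Sigma a,\qquad \beta(a)=\max_{u\in\mathcal C}(a_o^\top u)^2,\qquad R_B(a)=\alpha(a)+B^2\beta(a).$$
Write $\alpha^\star$, $\beta^\star$ and $R^\star(B)$ for their infima over all designs and all $a\in\mathcal A$. We maintain Assumption 1 and EV's main case throughout.

**Assumption 2 (Extrapolation).** $\alpha^\star>0$ and $\beta^\star>0$.

A reader with bound $B$ has a prior in the class $\Pi_B$, defined by
$$\mathbb E[(q^\top b)^2\mid\theta]\le B^2\max_{u\in\mathcal C}(q^\top u)^2\quad\text{for all }q.$$
The shape is an *ellipsoid* if $\beta(a)=a^\top Ka$ for some $K\succeq0$. It is a *box* if $\mathcal C=\{u:|u_j|\le\kappa_j\text{ for all }j\}$.

**Example 1 (Direct models).** Each $\theta_j$ has an observational estimate with variance $\sigma_j^2$. For $j\in\mathcal E$ it also has an experimental estimate with variance $v_j^2$. All estimates are independent and $\mathcal C$ is a box. For $j\in\mathcal E$, let $x_j$ be the weight on the observational estimate, with its sign reversed if $\omega_j<0$. These are affine coordinates on $\mathcal A$, and
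$$\alpha=\alpha_0+\sum_{j\in\mathcal E}d_j(x_j-c_j)^2,\qquad \sqrt\beta=\kappa_0+\sum_{j\in\mathcal E}\kappa_j|x_j|,\tag{1}$$
where $d_j=\sigma_j^2+v_j^2$ and $c_j=|\omega_j|v_j^2/d_j$.

Every choice of positive constants in (1) can occur. Take the $\sigma_j$ small for $j\in\mathcal E$, and let one parameter outside $\mathcal E$ supply $\kappa_0$ and the rest of $\alpha_0$. □

### 2.2 Reporting problem

Fix a design. Let $a_B$ be the unique minimizer of $R_B$ on $\mathcal A$, and let $F(B)=R_B(a_B)$. Let $a_\infty$ have the smallest variance among the minimizers of $\beta$.

**Definition 1 (Reports and tables).** A *report of length $m$* is a linear subspace $V$ of dimension at most $m$. Readers know the model and observe $a^\top S$ for $a\in V$. We write $G_V(B)$ for the supremum over $\Pi_B$ of their Bayes risk under squared error. The *table* with nodes $B_1,\dots,B_m\in[0,\infty]$ is the report spanned by $a_{B_1},\dots,a_{B_m}$.

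Some restriction on reports is necessary, since one unrestricted real number can encode all of $S$. Linear reports cover GMM estimates to first order. Readers themselves may update nonlinearly.

**Lemma 1.** $G_V(B)=\min_{a\in V\cap\mathcal A}R_B(a)$, with the value $+\infty$ if $V\cap\mathcal A$ is empty.

*Proof.* See Appendix A.1. □

Since $0\notin\mathcal A$, the affine space $V\cap\mathcal A$ has dimension at most $m-1$. For a table, it is the affine hull of the $a_{B_l}$.

**Definition 2 (Regret of a short report).**
$$\mathcal R_m=\inf_{\dim V\le m}\ \sup_{B\ge0}\ \frac{G_V(B)}{R^\star(B)}.$$

By EV's Theorems 1 and 2, the two extremes are their linear regret and their audience regret:
$$\mathcal R_1=\min_{a\in\mathcal A}\max\left\{\frac{\alpha(a)}{\alpha^\star},\frac{\beta(a)}{\beta^\star}\right\},\qquad \mathcal R_\infty=\sup_{B\ge0}\frac{F(B)}{R^\star(B)}.$$
A report of length $1+\dim\mathcal A$ loses nothing. The problem therefore matters when there are many overidentifying restrictions.

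## 3 Regret of short reports

**Theorem 1 (Interpolation).** Let $k\ge1$.

(i) For every shape, menu and design, some table with $2k-1$ columns has regret at most $\mathcal R_1^{1/k}\mathcal R_\infty^{1-1/k}$. Hence
$$\mathcal R_{2k}\le\mathcal R_{2k-1}\le\mathcal R_1^{1/k}\,\mathcal R_\infty^{1-1/k}.$$

(ii) For every $\rho>1$ there is a sequence of direct models with a single design, so that $\mathcal R_\infty=1$, along which
$$\mathcal R_1\to\rho,\qquad \mathcal R_{2k-1}\to\rho^{1/k},\qquad \mathcal R_{2k}\to\rho^{1/k}.$$

*Proof.* See Appendix A.2. □

For a single design with linear regret at most $\rho$, the worst-case regret of $m$ numbers is thus exactly $\rho^{1/\lceil m/2\rceil}$.

The table has EV's estimator in the middle, $k-1$ columns for more trusting readers, and $k-1$ for more skeptical ones. In the worst case the two groups need unrelated information. Columns then help only in pairs.

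The theorem also bounds the cost of choosing the experiment first and the report afterwards.

**Corollary 1 (Design, then report).** Let $\rho^\star$ be the infimum of $\mathcal R_1$ over the menu. Every design satisfies $\mathcal R_{2k-1}\le(\rho^\star)^{1/k}\mathcal R_\infty$. In particular, an audience-optimal design with a suitable table is within a factor $(\rho^\star)^{1/k}$ of the best design with any linear report.

*Proof.* See Appendix A.2, Step 3. □

## 4 Optimal reports

A researcher could report raw moments, contrasts between sources, or estimates that no reader would choose alone. With an ellipsoidal bias set, none of these helps.

**Theorem 2 (Tables suffice for ellipsoids).** Let $\mathcal C$ be an ellipsoid.

(i) For every report $V$ of length $m$ and every $\varepsilon>0$, some table $T$ with $m$ columns satisfies $G_T(B)\le(1+\varepsilon)G_V(B)$ for all $B\ge0$.

(ii) Let $T$ have nodes $0<B_1<\dots<B_m<\infty$. Let $p_0,\dots,p_m$ be the suprema of $G_T/R^\star$ on the $m+1$ intervals into which the nodes divide $[0,\infty)$. Then
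$$\min_ip_i\le\mathcal R_m\le\max_ip_i.$$
In particular, a table with equal peaks is optimal among all reports of length $m$.

*Proof.* See Appendix A.3. □

Part (i) reduces a search over subspaces to a search over $m$ scalars. Part (ii) certifies the result of that search. With $m=1$ and a single design, the two peaks are EV's variance regret and bias regret.

Part (i) fails for boxes, even if the table is allowed many more columns than the report.

**Proposition 1 (Tables need not suffice for boxes).** For every $n$ there is a box model, with a single design, in which a report of length two has strictly smaller regret than every table with $n$ columns.

*Proof.* See Appendix A.4. □

Minimax estimators for a box can be sparse. A table may therefore omit evidence that is slightly suboptimal for each reader but nearly optimal for all of them.

## 5 Reports for a known range of bias bounds

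Suppose now that readers' bounds lie in a known interval. After rescaling $\mathcal C$, write it as $[1,L]$ with $L>1$. Define the *reporting loss*
$$\Delta_m(L)=\inf_{\dim V\le m}\ \sup_{1\le B\le L}\ \frac{G_V(B)}{F(B)}-1.$$
Shortening the report multiplies a design's audience regret on this range by at most $1+\Delta_m(L)$. Suprema over models below range over all dimensions.

### 5.1 Ellipsoids

The Zolotarev number is
$$Z_m=\min_{B_1,\dots,B_m>0}\ \max_{1\le B\le L}\ \prod_{l=1}^m\left(\frac{B-B_l}{B+B_l}\right)^2.$$
We use the following classical facts (Akhiezer, 1990; Beckermann and Townsend, 2017, Section 3). The minimum is attained at $m$ distinct nodes in $(1,L)$, given by elliptic functions. The product then equals $Z_m$ at $m+1$ points of $[1,L]$ separated by the nodes. Finally, $Z_m\le4\exp(-\pi^2m/\log 4L)$.

For these nodes, define polynomials $P$ and $Q$ by
$$\prod_l(B+B_l)^2=P(B^2)+B\,Q(B^2).$$

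**Theorem 3 (Exact loss for ellipsoids).** The supremum of $\Delta_m(L)$ over models with an ellipsoidal shape is $4Z_m/(1-Z_m)^2$. In every such model, the table at the Zolotarev nodes achieves this bound when reader $B$ gives column $l$ the weight
$$\gamma_l(B)=\frac{Q(B_l^2)}{Q(B^2)}\prod_{j\ne l}\frac{B^2-B_j^2}{B_l^2-B_j^2}.$$

*Proof.* See Appendix A.5. □

Neither the nodes nor the weights depend on the model. Readers need only the $m$ point estimates.

### 5.2 Arbitrary shapes

Let $\Gamma_m>1$ solve
$$2\operatorname{arcosh}\Gamma_m^{1/2}+4(m-1)\operatorname{arcosh}\Gamma_m^{1/4}=\log L.\tag{2}$$

**Theorem 4 (Arbitrary shapes).**

(i) In every model, $\Delta_m(L)\le\Gamma_m-1$. The bound is achieved by the table with nodes
$$\log B_l=\operatorname{arcosh}\Gamma_m^{1/2}+4(l-1)\operatorname{arcosh}\Gamma_m^{1/4}.$$

(ii) Let $h=(\log L)/(2m)$ and $s=1-\operatorname{sech}h$. The supremum of $\Delta_m(L)$ over box models is at least $s/2-s^2/8$. If $L\le4$, this also holds with $s=(1-e^{-h})^2$.

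*Proof.* See Appendix A.6. □

For fixed $L$ and $m\to\infty$, the worst-case loss therefore lies between
$$\left(\tfrac1{16}+o(1)\right)\frac{(\log L)^2}{m^2}\qquad\text{and}\qquad\left(\tfrac18+o(1)\right)\frac{(\log L)^2}{m^2}.$$
The constant $1/8$ is exact for $L\le4$. We do not determine it for larger $L$. Despite Proposition 1, tables attain the best worst-case rate.

### 5.3 Direct models

The lower bound in Theorem 4 uses highly correlated estimates. With independent direct estimates, the exponent changes.

**Theorem 5 (Direct models).** There are absolute constants $0<c<C$ such that, for $L\ge2$ and $m\ge2\lceil\log_2L\rceil$,
$$c\left(\frac{\log L}{m}\right)^3\le\sup_{\text{direct models}}\Delta_m(L)\le C\left(\frac{\log L}{m}\right)^3.$$
The upper bound is achieved by a table whose nodes depend on the model.

*Proof.* See Appendix A.7. □

## 6 Implications for practice

The following numbers of columns suffice in models of any size. They come from (2) and the bound on $Z_m$.

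| Tolerated loss | Any shape, $L=10$ | Any shape, $L=100$ | Ellipsoid, $L=10$ | Ellipsoid, $L=100$ |
|---|---|---|---|---|
| 5% | 4 | 8 | 3 | 4 |
| 1% | 9 | 17 | 3 | 5 |
| 0.1% | 27 | 52 | 4 | 6 |

All of these tables can be specified before the experiment is run.

- **Choose the design for the audience.** Corollary 1 and Section 5 bound what is lost by shortening the report afterwards.
- **Without a range for $B$, add columns in pairs.** Start from EV's estimator and add one column on each side of it.
- **With a range, fix the nodes in advance.** For $L=10$, the nodes $1.246$, $2.318$, $4.313$ and $8.026$ lose less than 5% under any shape.
- **Report each column's standard error and sensitivity.** With these, a reader attains the bound in Theorem 4 by averaging at most two adjacent columns.

Our readers agree on the shape $\mathcal C$ and on a scalar target. Disagreement about either remains to be studied.

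## A Proofs of main results

### A.1 Proof of Lemma 1

We adapt the first step in EV's proof of their Theorem 2. For $a\in V\cap\mathcal A$, the estimator $a^\top S$ has risk at most $R_B(a)$ under every prior in $\Pi_B$. This gives the upper bound.

For the converse, let $\Omega$ belong to the compact convex hull of $\{uu^\top:u\in\mathcal C\}$. Take $\theta\sim\mathcal N(0,\nu I)$ and $b\sim\mathcal N(0,B^2\Omega)$ independent. This prior is in $\Pi_B$. Its posterior mean is linear, so its Bayes risk is
$$\min_{a\in V}\left\{\nu|\Lambda^\top a-\omega|^2+\alpha(a)+B^2a_o^\top\Omega a_o\right\}.$$
Maximizing over $\Omega$ and applying Sion's minimax theorem gives
$$G_V(B)\ge\min_{a\in V}\{\nu|\Lambda^\top a-\omega|^2+R_B(a)\}.$$
If $G_V(B)$ is finite, the minimizers stay bounded as $\nu\to\infty$, because $\Sigma\succ0$. Any limit point lies in $V\cap\mathcal A$ and has risk at most $G_V(B)$. □

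### A.2 Proof of Theorem 1 and Corollary 1

Write $r=\mathcal R_\infty$. An *oracle pair* is the pair $(\alpha',\beta')$ of any estimator under any design in the menu.

*Step 1 (frontier domination).* This step follows EV's Theorem 2. The set
$$U=\{(x,y):x\ge\alpha(a),\ y\ge\beta(a)\text{ for some }a\in\mathcal A\}$$
is closed, convex and upward closed. For any oracle pair and any $B$,
$$\min_U(x+B^2y)=F(B)\le r(\alpha'+B^2\beta').$$
Letting $B\to\infty$ also gives $\min_Uy\le r\beta'$. No line can therefore strictly separate $(r\alpha',r\beta')$ from $U$, so this point belongs to $U$.

Moreover, every point of $U$ lies weakly above a Pareto-minimal point. A supporting line shows that such a point is the pair of some $a_B$, with $B\in[0,\infty]$. Any estimator can thus be replaced by a table column without raising $\alpha$ or $\beta$.

*Step 2 (the table).* Put $q=(\mathcal R_1/r)^{1/k}\ge1$. The middle estimator attains $\mathcal R_1$, so it has $\alpha\le rq^k\alpha^\star$ and $\beta\le rq^k\beta^\star$. For $j=1,\dots,k-1$, add the following two estimators, whenever their constraint is feasible:

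- a minimizer of $\beta$ subject to $\alpha\le rq^j\alpha^\star$;
- a minimizer of $\alpha$ subject to $\beta\le rq^j\beta^\star$.

We claim that, for each oracle pair, one of these estimators has $\alpha\le rq\alpha'$ and $\beta\le rq\beta'$. If $\alpha'\ge q^{k-1}\alpha^\star$ and $\beta'\ge q^{k-1}\beta^\star$, the middle estimator does.

Suppose instead that $q^{j-1}\alpha^\star\le\alpha'<q^j\alpha^\star$ for some $j\le k-1$. By Step 1, some $a\in\mathcal A$ has $\alpha(a)\le rq^j\alpha^\star$ and $\beta(a)\le r\beta'$. The $j$th estimator of the first kind then has $\beta\le r\beta'$ and $\alpha\le rq\alpha'$. The case $\beta'<q^{k-1}\beta^\star$ is symmetric.

Replacing the estimators by table columns gives $G_T(B)\le rqR^\star(B)$ for all $B$. This proves (i).

*Step 3 (Corollary 1).* By Step 1, $\mathcal R_1\le r\max\{\alpha'/\alpha^\star,\beta'/\beta^\star\}$ for every oracle pair. Hence $\mathcal R_1\le r\rho^\star$, and (i) gives the corollary.

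*Step 4 (a hard model).* Now let $q=\rho^{1/k}$ and $M_j=M^{2(k-j)+2}$, where $M\to\infty$. For $x,y\in\mathbb R^k$, set
$$\alpha=1+\sum_{j=1}^k(q^j-q^{j-1})(1-x_j)^2+\sum_{j=1}^kM_j^2y_j^2,$$
$$\sqrt\beta=1+\sum_{j=1}^k(q^{j/2}-q^{(j-1)/2})|1-y_j|+\sum_{j=1}^kM_j|x_j|.$$
This has the form (1) in the coordinates $(x,1-y)$. We have $\alpha^\star=\beta^\star=1$. At the origin $\alpha=\beta=\rho$, so $\mathcal R_1\le\rho$ and $F(1)\le2\rho$.

For $i=0,\dots,k-1$, let $N_i=M^{2(k-i)+1}$. The ratio $M_j/N_i$ tends to infinity for $j\le i$ and to zero for $j>i$. Let $\mathbf 1_{>i}$ be the indicator vector of $\{j>i\}$. Evaluating the risk at $(\mathbf 1_{>i},0)$ and at $(0,\mathbf 1_{>i})$ gives
$$F(1/N_i)\le q^i+o(1),\qquad F(N_i)/N_i^2\le q^i+o(1).$$

*Step 5 (counting dimensions).* Suppose that, along a subsequence, reports of length $2k$ have regret at most $q'<q$. Consider their best estimators for the $2k+1$ readers $1$, $1/N_i$ and $N_i$.

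For reader $1$, bounded risk forces $(x,y)\to0$.

For reader $1/N_i$, bounded risk forces $x$ to stay bounded, $y\to0$, and $x_j\to0$ for $j\le i$. Pass to a convergent subsequence. Its limit has $x_{i+1}\ne0$, since otherwise $\liminf\alpha\ge q^{i+1}>q'q^i$.

For reader $N_i$, apply the same argument to the risk divided by $N_i^2$. The limit has $x=0$, $y_j=0$ for $j\le i$, and $y_{i+1}\neq0$.

The limits are the origin and $2k$ linearly independent vectors. For large $M$, the $2k+1$ estimators are therefore affinely independent. This contradicts $\dim(V\cap\mathcal A)\le2k-1$. Thus $\liminf\mathcal R_{2k}\ge q$. Together with $\mathcal R_{2k}\le\mathcal R_{2k-1}\le\mathcal R_1^{1/k}\le q$, this proves (ii). □

### A.3 Proof of Theorem 2

Write $t=B^2$. Say that a function has *type $m$* if it is a ratio of polynomials in $t$, of degrees at most $m$ and $m-1$, whose denominator is positive on $[0,\infty)$. We may ignore reports with $V\cap\mathcal A=\emptyset$.

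*Step 1 (alternation).* Write $V\cap\mathcal A=a+\operatorname{col}(U)$, where $U$ has at most $m-1$ columns and they are independent. By the Schur complement formula,
$$G_V=\frac{\det\big([a,U]^\top(\Sigma+tK)[a,U]\big)}{\det\big(U^\top(\Sigma+tK)U\big)},$$
so $G_V$ has type $m$. If $H$ also has type $m$, there cannot be points $y_0<B_1<y_1<\dots<B_m<y_m$ with
$$H(y_i)>G_V(y_i)\ \text{ for all }i,\qquad H(B_l)\le G_V(B_l)\ \text{ for all }l.\tag{3}$$
Indeed, $H-G_V$ would have two zeros, counted with multiplicity, between each pair of consecutive $y_i$. Its numerator would then be a nonzero polynomial of degree at most $2m-1$ with $2m$ zeros.

For a table $T$ with distinct positive finite nodes, $G_T=F\le G_V$ at every node. Call the $m+1$ intervals cut out by the nodes *cells*. By (3) and continuity, it is impossible that $G_T>G_V$ somewhere in every cell. A report with regret below $\min_ip_i$ would produce exactly this situation, which proves (ii).

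*Step 2 (short cells).* Reparametrize by $z=t/(1+t)\in[0,1]$, and put
$$g_V(z)=\inf_{a\in V\cap\mathcal A}\{(1-z)\alpha(a)+z\beta(a)\}.$$
Define $g_T$ likewise, and define $f$ using all of $\mathcal A$. These functions are concave and upper semicontinuous on $[0,1]$, hence continuous. Also $f\ge c:=\min\{\alpha^\star,\beta^\star\}$.

Along the path $a_B$, both $\alpha$ and $\beta$ are at most $M=\max\{\alpha(a_\infty),\beta(a_0)\}$. Consequently
$$g_T(z)\le f(z)+2M|z-z_l|$$
for each node $z_l$. Fix $0<\eta<\min\{1/(m+1),\varepsilon c/(2M)\}$. On a cell of length $\eta$, we then have $g_T<(1+\varepsilon)g_V$.

*Step 3 (choosing the nodes).* The node vectors whose $m+1$ cells all have length at least $\eta$ form a simplex. Let $C_i$ be the subset on which $g_T\ge(1+\varepsilon)g_V$ somewhere in the closed $i$th cell.

The path $a_B$ is continuous. Hence $(T,z)\mapsto g_T(z)$ is an infimum, over affine weights, of continuous functions. It is upper semicontinuous, so $C_i$ is closed. By Step 2, $C_i$ misses the facet on which cell $i$ has length $\eta$.

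If the $C_i$ covered the simplex, the Knaster–Kuratowski–Mazurkiewicz lemma would give a table in all of them. By continuity, that table would have $G_T>G_V$ at an interior point of every cell, contrary to Step 1. Some table therefore lies in no $C_i$, which proves (i). □

### A.4 Proof of Proposition 1

*Step 1 (construction).* Let $N=n+2$, and let $\kappa_j=N^2+(N-j)^2$ for $j=0,\dots,N$. For $w\in\mathbb R^{N+1}$ and $v\in\mathbb R^2$, put
$$\pi(w)=\Big(\sum_jw_j,\sum_jjw_j\Big),\qquad \phi(v)=\min_{\pi(w)=v}\sum_j\kappa_j|w_j|,\qquad X^2=\sum_{j\ge1}w_j^2+|v|^2.$$
Estimators are pairs $(w,v)$ with $\pi(w)+v=(1,\zeta)$ for some $\zeta$. For small $\eta,\varepsilon>0$, set
$$\alpha=1+\zeta^2+\varepsilon X^2,\qquad \sqrt\beta=\sum_j\kappa_j|w_j|+(1+\eta)\phi(v).$$

This is a box model. A polygonal norm on the plane is a sum of absolute values of linear forms, so $\sqrt\beta=\|a\|_1$ for an injective linear map $(w,v)\mapsto a$. The estimators form an affine space that misses the origin, and every such space has the form $\mathcal A$. Finally, $\alpha=|\pi(w)+v|^2+\varepsilon X^2$ extends to a positive definite form in $a$.

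Let $\ell_j(\zeta)=\kappa_j-2(N-j)(\zeta-j)$. Then $\ell_j(i)=\kappa_i-(i-j)^2$, so $|\ell_j(i)|<\kappa_i$ for $i\ne j$. It follows that
$$\sqrt\beta\ge\phi(1,\zeta)\ge|\ell_j(\zeta)|\quad\text{for every }j.$$
In particular, $\sqrt\beta\ge N^2$.

*Step 2 (tables have $v=0$).* Constants $c,C$ in this step depend only on $n$. Let $(w,v)$ be optimal for some $0<B<\infty$. Comparison with $(e_0,0)$ gives
$$\zeta^2+\varepsilon X^2\le B^2\big(\kappa_0^2-\ell_0(\zeta)^2\big)\le CB^2|\zeta|,$$
so $\sqrt\varepsilon X\le CB^2$.

Let $\tilde w$ attain $\phi(v)$, so that $|\tilde w|\le C|v|$. Move to $(w+\tilde w,0)$. This raises $\alpha$ by at most $C\varepsilon X|v|\le C\sqrt\varepsilon B^2|v|$. It lowers $B^2\beta$ by at least $c\eta B^2|v|$. If $\varepsilon$ is small relative to $\eta^2$, optimality forces $v=0$.

The same move shows that $a_\infty$ has $v=0$. Also $a_0=(e_0,0)$.

*Step 3 (comparison).* Let $R^0_B(w)$ be the risk when $v=0$ and $\varepsilon=0$. Its minimum is
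$$F^0(B)=\min_\zeta\{1+\zeta^2+B^2\phi(1,\zeta)^2\}\le F(B).$$
For $1\le j\le N-1$, let $B_j^2=j/(2(N-j)\kappa_j)$. Then
$$R^0_{B_j}(w)\ge1+\zeta^2+B_j^2\ell_j(\zeta)^2,$$
with equality only at $w=e_j$, and the right side is minimized at $\zeta=j$. So $e_j$ is the unique minimizer of the coercive function $R^0_{B_j}$.

Near-minimizers of these $n+1$ functions are therefore linearly independent. Hence there is $c_n>0$, not depending on $\eta$ or $\varepsilon$, such that every table with $n$ columns has $G_T(B_j)\ge(1+c_n)F^0(B_j)$ for some $j$. Since $F(B_j)\le F^0(B_j)+\varepsilon$, its regret is at least $(1+c_n)/(1+\varepsilon)$.

The report $\{w=0\}$ has length two and contains $v=(1,\zeta)$ for every $\zeta$. The minimizer in $F^0$ has $|\zeta|\le N$, because $\zeta=N$ minimizes $\phi(1,\cdot)$. The regret of this report is thus at most $(1+\eta)^2+\varepsilon(1+N^2)$. Taking $\eta$ and then $\varepsilon$ small completes the proof. □

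### A.5 Proof of Theorem 3

*Step 1 (normal form).* Center $\mathcal A$ at $a_0$, and diagonalize $K$ in a $\Sigma$-orthonormal basis of its direction space. Then $\alpha=\alpha_0+\sum y_i^2$ and $\beta=\beta_0+\sum\mu_i(y_i-c_i)^2$. Coordinates with $\mu_ic_i=0$ vanish along the whole path $a_B$, and we set them to zero. Rescaling the others gives, with $t=B^2$ and $w_i,s_i>0$,
$$R_B=\alpha_0+t\beta_0+\sum_iw_i\big[s_ix_i^2+t(1-x_i)^2\big].\tag{4}$$
Completing the squares,
$$F=\alpha_0+t\beta_0+\sum_i\frac{w_is_it}{s_i+t},\qquad R_B-F=\sum_iw_i(s_i+t)\Big(x_i-\frac t{s_i+t}\Big)^2.$$
Conversely, all positive constants in (4) occur in Example 1 once the box is replaced by an axis-parallel ellipsoid.

*Step 2 (upper bound).* Let $t_l=B_l^2$ and $W(t)=\prod_l(t-t_l)$. The polynomials $P$ and $Q$ have positive coefficients and degrees $m$ and $m-1$. They satisfy $P^2-tQ^2=W^2$. With $\varphi(B)=\prod_l\big((B-B_l)/(B+B_l)\big)^2$, we also have
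$$\frac{P^2}{tQ^2}=\left(\frac{1+\varphi}{1-\varphi}\right)^2.\tag{5}$$
For $t$ not a node, partial fractions in $u$ give
$$\frac1{t-u}-\sum_l\frac{\gamma_l}{t_l-u}=\frac{W(t)\,Q(u)}{Q(t)\,W(u)\,(t-u)}.$$
The right side is $O(u^{-2})$ at infinity, so $\sum_l\gamma_l=1$.

The reader's estimator has $x_i=\sum_l\gamma_lt_l/(s_i+t_l)$. Set $u=-s_i$ and use $W(-s_i)^2\ge s_iQ(-s_i)^2$ to obtain
$$\Big(x_i-\frac t{s_i+t}\Big)^2=\frac{s_i^2\,W(t)^2Q(-s_i)^2}{Q(t)^2W(-s_i)^2(s_i+t)^2}\le\frac{s_i\,W(t)^2}{Q(t)^2(s_i+t)^2}.$$
Summing over $i$ gives $R_B/F\le1+W^2/(tQ^2)=P^2/(tQ^2)$. By (5), this is at most $((1+Z_m)/(1-Z_m))^2$ on $[1,L]$. At a node, the ratio is one.

*Step 3 (lower bound).* The polynomial $\prod_l(B+B_l)^2$ has all its zeros in the open left half-plane. By the Hermite–Biehler theorem, $P$ and $Q$ have simple, negative, interlacing zeros. Hence
$$\frac{tQ}{P}=\sum_{i=1}^m\frac{w_is_it}{s_i+t}$$
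for some $w_i,s_i>0$. Take the model (4) with these constants, and let $H=P/Q$, which has type $m$.

At the nodes, (5) gives $H=tQ/P\le F\le G_V$ for every report $V$. If $V$ has length $m$, then (3) is impossible. So at one of the $m+1$ points where $\varphi=Z_m$,
$$G_V\ge H=\left(\frac{1+Z_m}{1-Z_m}\right)^2(F-\alpha_0-t\beta_0).$$
Let $\alpha_0,\beta_0\downarrow0$. □

### A.6 Proof of Theorem 4

*Step 1 (optimality at a node).* Fix $B\in[1,L]$ and define
$$z(a)=\frac{\big(\sqrt{\alpha(a)},\,B\sqrt{\beta(a)}\big)}{\sqrt{F(B)}}.$$
Both coordinates are nonnegative and convex in $a$. Write $z=z(a_B)$, which is a unit vector, and $z_l=z(a_{B_l})$. Let $t_l=B_l^2/B^2$ and $D_l=\operatorname{diag}(1,t_l)$.

Since $a_{B_l}$ minimizes $\|z(a)\|_{D_l}$, convexity gives $\|z_l\|_{D_l}\le\|(1-s)z_l+sz\|_{D_l}$ for $s\in[0,1]$. Letting $s\downarrow0$,
$$z_l^\top D_lz_l\le z_l^\top D_lz,\qquad\text{equivalently}\qquad\|z_l-z/2\|_{D_l}\le\tfrac12\|z\|_{D_l}.\tag{6}$$

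*Step 2 (readers outside the nodes).* The identity $|D_lz_l|^2+t_l|z_l|^2=(1+t_l)z_l^\top D_lz_l$ and (6) give
$$2\sqrt{t_l}\,|z_l|\,|D_lz_l|\le(1+t_l)|D_lz_l|.$$
Thus $|z_l|\le\cosh\log(B/B_l)$. If $B\le B_1$ or $B\ge B_m$, the nearest column has risk at most $\Gamma_mF(B)$.

*Step 3 (readers between two nodes).* Label the two nodes so that $t_1\le1\le t_2$. Then $t_2/t_1=e^{4\delta}$, where $\delta=2\operatorname{arcosh}\Gamma_m^{1/4}$.

Let $p$ be the point of the segment $[z_1,z_2]$ closest to the origin, and let $n=p/|p|$. The corresponding average of the two columns has risk at most $|p|^2F(B)$. By (6), for $l=1,2$,
$$|p|\le n^\top z_l\le\tfrac12\Big(1+\|z\|_{D_l}\|n\|_{D_l^{-1}}\Big).$$
Write $z=(z',z'')$ and $n=(n',n'')$, and put $x=z''n'$ and $y=z'n''$. Then $x,y\ge0$ and $x+y\le1$, and
$$\|z\|^2_{D_l}\|n\|^2_{D_l^{-1}}=1+(t_l-1)(x^2-y^2/t_l).$$
Let $\tau=\sqrt{t_1t_2}$. If $y\ge\tau x$, take $l=2$ and use $x\le1/(1+\tau)$. Otherwise take $l=1$ and use $y/\tau\le1/(1+\tau)$. In both cases the last display is at most
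$$1+\frac{(t_2-1)(1-t_1)}{(1+\tau)^2}\le1+\frac{t_1+t_2-2\tau}{4\tau}=\cosh^2\delta.$$
Hence $|p|\le\cosh^2(\delta/2)=\Gamma_m^{1/2}$, which proves (i).

*Step 4 (a hard box).* Take $m+1$ observational estimates of a scalar $\theta$, indexed by $j=0,\dots,m$, so that $\mathcal A=\{a:\sum_ja_j=1\}$. Put
$$u_j=jh,\qquad\kappa_j=e^{-u_j},\qquad\Sigma_{ij}=e^{u_i+u_j}c(u_j-u_i),\qquad c=\operatorname{sech}.$$
Then $\Sigma_{ij}=2/(\kappa_i^2+\kappa_j^2)$ is a positive definite Cauchy matrix. Define $\psi(u)=e^u(2-e^uc(u))$, which here equals $\operatorname{sech}u$. We use only that
$$\psi(0)=1,\qquad|\psi(u_j-u_i)|\le1-s\quad\text{for }j\ne i.\tag{7}$$

Consider the reader $B_i=e^{2u_i}\in[1,L]$. Using estimate $i$ alone shows that $F(B_i)\le2e^{2u_i}$. For $a\in\mathcal A$, put $y_j=\kappa_ja_j/\kappa_i$ and $Y=\|y\|_1$. Since $\alpha(a)\ge2(\Sigma a)_i-\Sigma_{ii}$,
$$e^{-2u_i}R_{B_i}(a)\ge3-2\sum_j\psi(u_j-u_i)y_j+Y^2\ge2+(Y-1)^2+2s\sum_{j\ne i}|y_j|.\tag{8}$$

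*Step 5 (diagonal dominance).* Given a report of length $m$, form the square matrix whose $i$th row is the vector $y$ of the best estimator for reader $B_i$. The $m+1$ estimators are linearly dependent, so this matrix is singular. It cannot be strictly diagonally dominant. Hence some row has $\sum_{j\ne i}|y_j|\ge Y/2$.

For that row, (8) is at least $2+(Y-1)^2+sY\ge2+s-s^2/4$. Dividing by two gives the first claim in (ii).

If $L\le4$, take $c\equiv1$ instead. Then $\psi(u)=1-(e^u-1)^2$ and $|u_j-u_i|\le\log2$, so (7) holds with $s=(1-e^{-h})^2$. Replace $\Sigma$ by $\Sigma+\eta I$ to make it positive definite. This preserves (8) and raises the bound on $F(B_i)$ by $\eta$. Let $\eta\downarrow0$. □

### A.7 Proof of Theorem 5

*Step 1 (the path).* In (1), coordinates with $\kappa_j=0$ equal $c_j$ along the whole path and can be dropped. Multiply the other $x_j$ and $c_j$ by $d_j/\kappa_j$, and put $\mu_j=\kappa_j^2/d_j$. Then
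$$\alpha=\alpha_0+\sum_j\mu_j(x_j-c_j)^2,\qquad\sqrt\beta=\kappa_0+\sum_j\mu_j|x_j|.$$
Define
$$\kappa(\lambda)=\kappa_0+\sum_j\mu_j(c_j-\lambda)_+,\qquad N(\lambda)=\sum_{c_j>\lambda}\mu_j=-\kappa'(\lambda+).$$
The first-order conditions give $x_j(\lambda)=(c_j-\lambda)_+$ at $B^2=\lambda/\kappa(\lambda)$. This last expression increases continuously from $0$ to $\infty$. Moreover,
$$F=\alpha_0+\int_0^\lambda2uN(u)\,du+\lambda\kappa(\lambda)\ge\lambda\big(\lambda N(\lambda)+\kappa(\lambda)\big).\tag{9}$$

*Step 2 (the nodes).* Cover $[1,L]$ by $J=\lceil\log_2L\rceil$ blocks on which $B$ doubles, and let $n=\lfloor m/(2J)\rfloor$.

Fix a block. Changing the units of $x$, $\mu$ and $B$ multiplies all risks by a constant. We may therefore assume that $\lambda=1$ at the left end of the block and $\kappa=1$ at its right end. The largest values of $\lambda$ and $\kappa$ then have product $4$, so their total variations sum to at most $3$.

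As in Dudley (1974), we control both length and slope. With $n-1$ cuts, we can ensure that each cell $[\lambda_1,\lambda_2]$ has
$$\ell:=(\lambda_2-\lambda_1)+\big(\kappa(\lambda_1)-\kappa(\lambda_2)\big)\le3/n.$$
With $n-1$ further cuts, the monotone function $1/(1+N)$ varies by at most $1/n$ in the interior of each cell. The endpoints of all cells give at most $J(2n-1)+1\le m$ nodes.

*Step 3 (upper bound).* For $\lambda=(1-s)\lambda_1+s\lambda_2$ inside a cell, use $\hat x=(1-s)x(\lambda_1)+sx(\lambda_2)$. The error $r_j=\hat x_j-x_j(\lambda)$ vanishes unless $\lambda_1<c_j<\lambda_2$, and in that case $0\le r_j\le c_j-\lambda_1$.

Put $g=\sum_j\mu_jr_j$, which is at most $\kappa(\lambda_1)-\kappa(\lambda_2)$. Since $\lambda,\kappa\ge1$,
$$R_B(\hat x)-F=\sum_j\mu_jr_j\big[r_j+2(\lambda-c_j)_+\big]+\frac{\lambda g^2}{\kappa(\lambda)}\le2\lambda\ell g.$$
The number $g$ is the gap at $\lambda$ between $\kappa$ and its chord. Hence
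$$g\le\int_{\lambda_1}^{\lambda_2}|N(u)-N(\lambda)|\,du\le\frac{1+N(\lambda)}n\int_{\lambda_1}^{\lambda_2}\big(1+N(u)\big)\,du=\frac{(1+N(\lambda))\,\ell}n.$$
By (9), $F\ge\lambda(1+N(\lambda))$. The relative loss is therefore at most $2\ell^2/n\le18/n^3$. Since $n\ge m/(8\log_2L)$, the upper bound follows.

*Step 4 (lower bound).* Now let $n=2m+1$, $h=4(\log L)/(3n)\le1$, and $c_i=e^{ih}$ for $i=0,\dots,n$. Let $\kappa$ interpolate $\lambda^{-1/2}$ linearly between these points and be constant after $c_n$. This defines a direct model, with $\kappa_0=c_n^{-1/2}$, $\alpha_0=1$, and $\mu_j$ equal to the jump in slope at $c_j$ for $1\le j\le n$.

The threshold $\lambda=c_i$ corresponds to $B_i=c_i^{3/4}\in[1,L]$. With absolute implied constants,
$$N(u)\lesssim\min\{1,u^{-3/2}\},\qquad F(B_i)\lesssim c_i^{1/2},\qquad\mu_j\gtrsim hc_j^{-3/2}\quad(1\le j\le2m).$$
The second bound follows from the first and (9).

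Use the norm $\|x\|^2=\sum_j\mu_jx_j^2$. Suppose a report of length $m$ has loss $\varepsilon$, and let $U$ be the direction space of $V\cap\mathcal A$. By strong convexity, its best estimators satisfy $\|\hat x^i-x(c_i)\|^2\le\varepsilon F(B_i)$.

For $1\le j\le2m$, the $j$th coordinate vector is
$$e_j=\frac{x(c_{j+1})-x(c_j)}{c_{j+1}-c_j}-\frac{x(c_j)-x(c_{j-1})}{c_j-c_{j-1}}.$$
The same combination of the $\hat x^i$ lies in $U$. Therefore
$$\operatorname{dist}(e_j,U)^2\lesssim\frac{\varepsilon c_j^{1/2}}{(hc_j)^2}\lesssim\frac{\varepsilon}{h^3}\|e_j\|^2.$$
The $e_j$ are orthogonal and $\dim U\le m-1$, so
$$\sum_{j=1}^{2m}\frac{\operatorname{dist}(e_j,U)^2}{\|e_j\|^2}\ge m+1.$$
It follows that $\varepsilon\gtrsim h^3\gtrsim\big((\log L)/m\big)^3$. □
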